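# On the Price of a Fixed Budget for General Identification Problems in Multi-Armed Bandit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential strategy that answers a question about a bandit model $\nu$ with risk $\delta$ needs on average at least about $T^*(\nu)\log(1/\delta)$ draws, where $T^*$ is the characteristic time. We determine how much of this efficiency survives when the number of draws is imposed and only an upper bound $H$ on $T^*(\nu)$ is available. For every class of arm distributions, the worst loss over all questions and all numbers of arms lies between $\Gamma/2$ and $4\Gamma$. Here $\Gamma$ is the largest ratio between two information quantities attached to a *pair* of distributions of the class. We show that $\Gamma\le 1$ for every convex class, parametric or not, and for Gaussian arms (with known or unknown variances), Poisson arms and exponential arms. For such classes, under a separability condition, every question with a unique answer can be answered with an error exponent arbitrarily close to $1/(4H)$, by a strategy that is not told the budget. For every convex class, $4$ is the exact constant for such strategies, and knowing the budget cannot bring it below $2$.

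## 1. Introduction

This paper compares the fixed-budget and fixed-confidence complexities of arbitrary identification problems. Let $\mathcal P$ be a class of probability distributions on a measurable space. A bandit model is a tuple $\nu=(\nu_1,\dots,\nu_K)\in\mathcal P^K$. At round $t$ the agent selects an arm $A_t$, using the past, and observes a fresh draw $Z_t$ from $\nu_{A_t}$.

A *question* is any map $i^*$ defined on $\mathcal P^K$, and the agent must find the answer $i^*(\nu)$. Examples are the set of the $m$ best arms, a best matching, a Pareto set, the best move in a game tree, and an optimal policy of a Markov decision process accessed through a simulator. Ties are broken by a fixed rule.

In the *fixed-confidence setting* the agent chooses a stopping time $\tau$. Its strategy is $\delta$-PAC if it errs with probability at most $\delta$ on every model. For $w$ in the simplex $\Sigma_K$, let $\mathrm{KL}_w(\nu,\lambda)=\sum_a w_a\mathrm{KL}(\nu_a,\lambda_a)$, with $0\cdot\infty=0$, and

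$$
\frac1{T^*(\nu)}=\sup_{w\in\Sigma_K}\ \inf_{\lambda\in\mathcal P^K:\ i^*(\lambda)\ne i^*(\nu)}\mathrm{KL}_w(\nu,\lambda).
$$

Every $\delta$-PAC strategy satisfies (Kaufmann, Cappé and Garivier, 2016; Garivier and Kaufmann, 2016)

$$
\mathbb E_\nu[\tau]\ge T^*(\nu)\log\frac1{2.4\delta}.\tag{1}
$$

In the *fixed-budget setting* the agent must give an answer $\hat\imath_t$ after $t$ draws. We write

$$
p_t(\nu)=\mathbb P_\nu(\hat\imath_t\ne i^*(\nu)),\qquad e(\nu)=\liminf_{t\to\infty}-\tfrac1t\log p_t(\nu).
$$

In general the sampling rule may depend on the budget. When it does not, we call the strategy *horizon-free*.

To compare the two settings, consider $\mathcal M_H=\{\nu:T^*(\nu)\le H\}$. By (1), this set contains every model on which some $\delta$-PAC strategy uses at most $H\log(1/(2.4\delta))$ draws on average. We ask whether one fixed-budget strategy can handle all these models at a comparable cost.

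The *price of a fixed budget* $R(\mathcal P)$ is the infimum of the numbers $R$ with the following property. For every $K$, every question, every $H>0$ and every separable $S\subset\mathcal M_H$, some family of fixed-budget strategies satisfies

$$
e(\nu)\ge\frac1{RH}\qquad\text{for all }\nu\in S .
$$

Allowing only horizon-free strategies defines $R_\infty(\mathcal P)\ge R(\mathcal P)$. Separability refers to the distance $\max_a\mathrm{TV}(\nu_a,\nu_a')$. When $\mathcal P$ is dominated and the $\sigma$-field is countably generated, one may take $S=\mathcal M_H$.

It is not clear a priori that the price is finite. A sequential strategy can afford to be very slow on rare sample paths, and those are the paths that determine a fixed-budget exponent. We show that the matter is decided by pairs of distributions. For $p,p'\in\mathcal P$ and $\sigma\in(0,1)$, let

$$
\begin{aligned}
J_\sigma(p,p')&=\inf_{\lambda\in\mathcal P}\ \big\{\sigma\,\mathrm{KL}(p,\lambda)+(1-\sigma)\,\mathrm{KL}(p',\lambda)\big\},\\
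C_\sigma(p,p')&=\inf_{q}\ \big\{\sigma\,\mathrm{KL}(q,p')+(1-\sigma)\,\mathrm{KL}(q,p)\big\}=-\log\int p^{1-\sigma}p'^{\,\sigma}.
\end{aligned}
$$

Here $q$ ranges over all distributions, and distributions are identified with their densities. Note that $p$ and $p'$ exchange their weights between the two lines. Let

$$
\Gamma(\mathcal P)=\sup\left\{\frac{J_\sigma(p,p')}{C_\sigma(p,p')}\ :\ \sigma\in(0,1),\ p,p'\in\mathcal P,\ 0<C_\sigma(p,p')<\infty\right\},
$$

with $\sup\emptyset=0$.

**Theorem 1.** *For every class $\mathcal P$,*

$$
\tfrac12\,\Gamma(\mathcal P)\ \le\ R(\mathcal P)\ \le\ R_\infty(\mathcal P)\ \le\ 4\,\Gamma(\mathcal P).
$$

*If $\mathcal P$ is convex with at least two elements, or is the class of unit-variance Gaussian distributions, then $R_\infty(\mathcal P)=4$ and $R(\mathcal P)\ge2$.*

### 1.1 Related Works

Kaufmann, Cappé and Garivier (2016) compared the two settings for the best of two arms in a one-parameter exponential family. In their notation, $J_{1/2}=I_*$ and $\max_\sigma J_\sigma=\mathrm K_*$ give the fixed-confidence bounds, while $C_{1/2}=I^*$ and $\max_\sigma C_\sigma=\mathrm K^*$ give the fixed-budget ones. They found equal complexities for Gaussian arms and $\mathrm K_*<\mathrm K^*$ for Bernoulli arms. Theorem 1 shows that a weighted form of this two-armed comparison governs every question on any number of arms.

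The game defining $T^*$ goes back to Chernoff (1959). Garivier and Kaufmann (2016) attain (1) asymptotically for best-arm identification. Degenne and Serré (2026) describe when it is attainable in general models.

Fixed-budget algorithms tuned with a known complexity exist for particular questions (Audibert, Bubeck and Munos, 2010; Gabillon et al., 2012, 2016). Their guarantees involve gap-based quantities specific to each question. The bounds of Katz-Samuels et al. (2020) for combinatorial problems, and of Barrier, Garivier and Stoltz (2023) for nonparametric best-arm identification, need no such tuning but lose logarithmic factors. Without tuning, a loss of order $\log K$ is unavoidable for the best arm (Carpentier and Locatelli, 2016; Goldberger, 2026), and a loss of $K$ is unavoidable for some questions (Degenne, 2023).

The closest general results are the following.

- Balagopalan et al. (2026) convert fixed-confidence strategies into fixed-budget ones. They start from a tail bound $\mathbb P(\tau>A\log(1/\delta)+C)\le\delta$. The best such $A$ can exceed $T^*$ by a factor of order $K$ (Remark 4), so Theorem 1 does not follow by this route.
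- Komiyama, Tsuchiya and Honda (2022) bound best-arm exponents by the value of a game involving reversed divergences. Komiyama, Jang and Honda (2025) attain half of that value. They do not compare it with $T^*$ for general questions.
- For finitely many hypotheses, Nitinawarat, Atia and Veeravalli (2013) obtain an achievable exponent from a one-step criterion. That exponent is not related to the sequential rate either.

Several ingredients of our proofs have antecedents. Lemma 6 is a statistical version of the fact that certificates of a total Boolean function for different outputs must conflict (see Buhrman and de Wolf, 2002). The use of two independent draws in Lemma 7 recalls the information ratio of Russo and Van Roy (2016). Identity (3) is due to Sibson (1969). The algorithm combines ideas from approachability (Blackwell, 1956), aggregation (Vovk, 1990) and the clipping of likelihood ratios (Huber, 1965).

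### 1.2 Content of the Paper

Section 2 proves $R\ge\Gamma/2$. Section 3 presents a horizon-free algorithm, which proves $R_\infty\le4\Gamma$. Section 4 shows that $\Gamma\le1$ for convex classes and for the classical families. It also gives a non-asymptotic bound and treats the class of all distributions on $[0,1]$, which is not separable. Section 5 shows that the constant $4$ is exact. Technical proofs are in the appendices.

Two intermediate results may be useful elsewhere. Lemma 7 gives an informative arm whenever no answer holds a majority. Lemma 11 compares the skewed Jensen–Shannon divergence with the Chernoff divergence.

## 2. Generic Lower Bound on the Price

Let $N_a(t)$ be the number of draws of arm $a$ up to round $t$. We use the following consequence of Lemma 1 of Kaufmann, Cappé and Garivier (2016). Garivier, Ménard and Stoltz (2019) prove it without assuming mutual absolute continuity.

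**Lemma 2.** *For any strategy, any two tuples of distributions $q$ and $\nu$, and any event $E$ determined by the first $t$ rounds,*

$$
\sum_a\mathbb E_q[N_a(t)]\,\mathrm{KL}(q_a,\nu_a)\ \ge\ \mathbb P_q(E)\log\frac1{\mathbb P_\nu(E)}-\log2 .
$$

**Theorem 3.** *For every class $\mathcal P$, $R(\mathcal P)\ge\Gamma(\mathcal P)/2$.*

*Proof.* Fix $p,p',\sigma$ with $0<C:=C_\sigma(p,p')<\infty$, and a finite number $J\in(0,J_\sigma(p,p')]$. We show that $R(\mathcal P)\ge J/(2C)$. Both $J_\sigma$ and $C_\sigma$ are concave in $\sigma$, hence continuous on $(0,1)$ unless identically infinite. We may therefore assume $\sigma=1-j/n$ for integers $1\le j<n$.

Take one arm for each subset $U\subset\{1,\dots,n\}$ of size $j$. In the model $\nu^k$, $1\le k\le n$, arm $U$ has law $p$ if $k\in U$ and law $p'$ otherwise. Let $w^k$ spread mass $1/2$ uniformly on the arms containing $k$, and mass $1/2$ uniformly on the others.

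Let $k\ne l$. The arms containing $k$ but not $l$ have total mass $\frac{n-j}{2(n-1)}$ under $w^k$ and $\frac{j}{2(n-1)}$ under $w^l$. These masses are in the ratio $\sigma:(1-\sigma)$. The same holds with $k$ and $l$ exchanged. Hence, for every $\lambda\in\mathcal P^K$,

$$
\mathrm{KL}_{w^k}(\nu^k,\lambda)+\mathrm{KL}_{w^l}(\nu^l,\lambda)\ \ge\ \frac{nJ}{n-1}=:\frac2H .
$$

The sets $\{\lambda:\mathrm{KL}_{w^k}(\nu^k,\lambda)<1/H\}$ are thus disjoint. Give the answer $k$ to the $k$-th set and the answer $0$ to all other models. Then $\nu^k\in\mathcal M_H$ for all $k$.

Now let every arm have the law $q\propto p^{1-\sigma}p'^{\,\sigma}$. For each arm $U$, $\sum_k\mathrm{KL}(q,\nu^k_U)=nC$. Summing Lemma 2 over the events $\{\hat\imath_t\ne k\}$ gives

$$
ntC\ \ge\ (n-1)\log\frac1{\max_kp_t(\nu^k)}-n\log2 .\tag{2}
$$

So for some $k$, $e(\nu^k)\le \frac{nC}{n-1}=\frac{2C}{JH}$. ∎

**Remark 4.** Neither the knowledge of $H$ nor the product structure can simply be dropped from the definition of the price. Take unit-variance Gaussian arms. Let $q$ have all means equal to $-1$, and let $\nu^k$ differ from $q$ by having mean $+1$ on arm $k$.

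(i) Ask whether some mean is positive, as in Degenne (2023). Then $T^*(\nu^k)\le2$. If a strategy answers "no" under $q$ with probability at least $1/2$, Lemma 2 gives $\max_kp_t(\nu^k)\ge\frac14e^{-4t/K}$. For large $K$, a strategy that is good on $\mathcal M_2$ must therefore give up some harder models. The same bound holds for any $\delta$-PAC strategy with $\delta\le 1/2$ that is interrupted at time $t$, if unfinished runs count as failures.

(ii) Ask for the best arm in the restricted class $\{\nu^1,\dots,\nu^K\}$. The characteristic time is now at most $1/2$, while the argument leading to (2) gives $\min_ke(\nu^k)\le2/(K-1)$.

## 3. A Matching Algorithm

We now prove the upper bound of Theorem 1, in a stronger form.

**Theorem 5.** *Let $\Gamma\in(0,\infty)$ satisfy $\Gamma\ge\Gamma(\mathcal P)$. Fix any question on $\mathcal P^K$, $H>0$, $\epsilon\in(0,1)$ and a separable set $S\subset\mathcal M_H$. There are a horizon-free strategy and finite constants $B_\nu$ such that, for all $\nu\in S$ and all $t$,*

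$$
\mathbb P_\nu\big(\exists s\ge t:\ \hat\imath_s\ne i^*(\nu)\big)\ \le\ B_\nu\exp\Big(-\frac{(1-\epsilon)\,t}{4\Gamma H}\Big).
$$

*If $S$ is totally bounded, $B_\nu$ can be taken independent of $\nu$.*

### 3.1 Existence of an Informative Arm

For $\alpha\in(0,1)$ we use the bounded divergence

$$
D_\alpha(q,p)=\frac1\alpha\Big(1-\int p^\alpha q^{1-\alpha}\Big)\ \ge0 .
$$

Let $\pi$ be a probability vector on countably many distributions $p_k$. Set $F=(\sum_k\pi_kp_k^\alpha)^{1/\alpha}$ and $G=\int F\in(0,1]$. Hölder's inequality gives $\int F^\alpha q^{1-\alpha}\le G^\alpha$, with equality at $q=F/G$. Therefore

$$
\min_q\sum_k\pi_kD_\alpha(q,p_k)=\frac{1-G^\alpha}{\alpha},\qquad\text{and}\qquad 1-G\le\frac{1-G^\alpha}\alpha\le-\log G.\tag{3}
$$

In particular, we write

$$
C^{(\alpha)}_\sigma(p,p')=\min_q\big\{\sigma D_\alpha(q,p')+(1-\sigma)D_\alpha(q,p)\big\}.
$$

When $\pi$ is a countably supported law on models, $G_a(\pi)$ denotes the quantity $G$ computed from their $a$-th arms. We call $\pi$ *balanced* if it gives mass at most $1/2$ to each answer. We call a set $S$ *$(\alpha,\beta)$-informative* if

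$$
\min_aG_a(\pi)\le e^{-\beta}\quad\text{for every balanced }\pi\text{ supported in }S .
$$

The first lemma is the only place where the definition of $T^*$ and the product structure are used.

**Lemma 6.** *Let $\eta\in(0,1/2)$. One can attach to each $\nu\in\mathcal M_H$ a vector $w(\nu)\in\Sigma_K$ with entries at least $\eta/K$, such that*

$$
\mathrm{KL}_{w(\nu)}(\nu,\lambda)\ge\frac{1-2\eta}H\quad\text{whenever } i^*(\lambda)\ne i^*(\nu).\tag{4}
$$

*If $\nu,\nu'\in\mathcal M_H$ have different answers, then, with $w=w(\nu)$, $w'=w(\nu')$ and $\sigma_a=w_a/(w_a+w'_a)$,*

$$
\sum_a(w_a+w_a')\,J_{\sigma_a}(\nu_a,\nu_a')\ \ge\ \frac{1-2\eta}H.\tag{5}
$$

*Proof.* Take weights that achieve at least $(1-\eta)/H$ in the definition of $T^*(\nu)$. Mix them with the uniform weights, giving the latter mass $\eta$. This proves (4).

The answer of any $\lambda\in\mathcal P^K$ differs from that of $\nu$ or from that of $\nu'$. So $\mathrm{KL}_w(\nu,\lambda)+\mathrm{KL}_{w'}(\nu',\lambda)\ge(1-2\eta)/H$. Minimizing over each $\lambda_a$ separately gives (5). ∎

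In (5), each model is measured with its own weights. Replacing $J$ by $C^{(\alpha)}$ measures each model with the weights of the *other* one. After this exchange, an average over independent pairs factorizes.

**Lemma 7.** *Suppose that weights $w(\nu)\in\Sigma_K$ with positive entries are attached to the models of $S$. Suppose that all pairs with different answers satisfy*

$$
\sum_a(w_a+w_a')\,C^{(\alpha)}_{\sigma_a}(\nu_a,\nu_a')\ \ge\ 4\beta .\tag{6}
$$

*Then $S$ is $(\alpha,\beta)$-informative.*

*Proof.* Let $\pi$ be balanced, and let $q_a$ attain the minimum in (3) for arm $a$. Draw $\nu$ and $\nu'$ independently from $\pi$, and set

$$
X=\sum_a\big[w_a(\nu)\,D_\alpha(q_a,\nu'_a)+w_a(\nu')\,D_\alpha(q_a,\nu_a)\big]\ \ge 0 .
$$

By (6), $X\ge4\beta$ when the two answers differ. As $\pi$ is balanced, this happens with probability at least $1/2$. By independence and (3),

$$
2\beta\le\mathbb E[X]=2\sum_a\mathbb E[w_a(\nu)]\ \mathbb E[D_\alpha(q_a,\nu_a)]\le2\max_a\big(-\log G_a(\pi)\big).\qquad∎
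$$

To pass from (5) to (6) we need a uniform approximation, proved in Appendix A.

**Lemma 8.** *For all $\sigma_0\in(0,1/2)$ and $M,\gamma>0$, there is $\alpha\in(0,1)$ such that*

$$
C^{(\alpha)}_\sigma(p,p')\ge\min\{C_\sigma(p,p'),M\}-\gamma
$$

*for all distributions $p,p'$ and all $\sigma\in[\sigma_0,1-\sigma_0]$.*

### 3.2 The Pairwise Weights Algorithm

Let $S$ be separable and $(\alpha,\beta)$-informative. Fix $\zeta\in(0,1]$ with $\zeta<\beta/2$, and set

$$
\xi=\alpha\zeta,\qquad r=\zeta e^{-\beta}\xi^{1/\alpha}.
$$

Choose a countable $r$-net $(\nu^k)_k\subset S$, with answers $i_k$. Let $f^k_a$ be the density of $\nu^k_a$ with respect to a common dominating measure. Choose $\omega_k>0$ with $\sum_k\omega_k=1$. If all the $i_k$ are equal, the strategy outputs their common value. Otherwise it runs as follows.

**Algorithm 1 (Pairwise Weights).** Start with $x_k=\omega_k$. At each round:

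1. Compute $\Phi=\sum_{(k,l):\,i_k\ne i_l}x_kx_l$ and $\pi_k=\Phi^{-1}x_k\sum_{l:\,i_l\ne i_k}x_l$.
2. Draw an arm $A$ minimizing $G_a(\pi)$, and observe $Z$.
3. With $F=\big(\sum_k\pi_k(f^k_A)^\alpha\big)^{1/\alpha}$, set $Y_k=\big(f_A^k(Z)/F(Z)\big)^\alpha+\xi$. The ratio is taken to be $1$ if $F(Z)\in\{0,\infty\}$.
4. Replace each $x_k$ by $x_k\sqrt{Y_k}$, and recommend the answer of an index with the largest $x_k$.

**Lemma 9.** *If $\nu\in S$ is within distance $r$ of $\nu^k$, then for all $t$,*

$$
\mathbb P_\nu\big(\exists s\ge t:\ \hat\imath_s\ne i^*(\nu)\big)\le\omega_k^{-2/\alpha}\,e^{-(\beta-2\zeta)t}.
$$

*Proof.* We first check that $i^*(\nu)=i_k$. Otherwise the uniform law on $\{\nu,\nu^k\}$ is balanced, and some arm satisfies $1-\mathrm{TV}(\nu_a,\nu^k_a)\le G_a\le e^{-\beta}$. This contradicts $r<\beta e^{-\beta}\le1-e^{-\beta}$. In particular, the lemma holds when all the $i_k$ are equal.

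*The potential grows slowly on every path.* By construction, $\sum_l\pi_lY_l=1+\xi$. Since $\sqrt{Y_lY_{l'}}\le(Y_l+Y_{l'})/2$, one round multiplies $\Phi$ by at most $1+\xi$. After $s$ rounds, therefore, $\Phi\le e^{\xi s}$. The weights stay positive, and finiteness of $\Phi$ makes them summable, so the algorithm is well defined.

*The chosen arm is informative.* The law $\pi$ is a marginal of a symmetric law on pairs with different answers. It is thus balanced, and $\int F\le e^{-\beta}$. The variable $Y_k^{-1/\alpha}$ lies in $[0,\xi^{-1/\alpha}]$, and it is at most $F(Z)/f^k_A(Z)$ almost surely under $\nu^k_A$. Hence

$$
\mathbb E_\nu\big[Y_k^{-1/\alpha}\,\big|\,\text{past}\big]\le e^{-\beta}+r\xi^{-1/\alpha}\le e^{-\beta+\zeta}.
$$

Let $x_k(s)$ be the weight after $s$ rounds. The product of the variables $Y_k^{-1/\alpha}$ over these rounds is $(\omega_k/x_k(s))^{2/\alpha}$. So

$$
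W_s=e^{(\beta-\zeta)s}\big(\omega_k/x_k(s)\big)^{2/\alpha}
$$

is a nonnegative supermartingale under $\mathbb P_\nu$, with $W_0=1$.

*An error makes $W$ large.* If $\hat\imath_s\ne i_k$, some index with another answer has weight at least $x_k(s)$. Then $x_k(s)^2\le\Phi\le e^{\xi s}$, which gives $W_s\ge\omega_k^{2/\alpha}e^{(\beta-2\zeta)s}$. Ville's maximal inequality concludes the proof. ∎

*Proof of Theorem 5.* Apply Lemma 6 with $\eta=\epsilon/6$, and let $M=K/(\eta\Gamma H)$. Every pair with different answers satisfies

$$
\sum_a(w_a+w'_a)\min\{C_{\sigma_a}(\nu_a,\nu_a'),M\}\ \ge\ \frac{1-2\eta}{\Gamma H}.
$$

Indeed, if no term is truncated, this follows from (5) and $J_\sigma\le\Gamma C_\sigma$. A truncated term is by itself at least $2\eta M/K=2/(\Gamma H)$.

Apply Lemma 8 with $\sigma_0=\eta/(2K)$ and $\gamma=\eta/(2\Gamma H)$. It gives (6) with $\beta=(1-\epsilon/2)/(4\Gamma H)$. By Lemma 7, $S$ is $(\alpha,\beta)$-informative. Lemma 9 with $\zeta=\min\{1,\epsilon/(16\Gamma H)\}$ now gives the bound. If the net has $N<\infty$ points, uniform weights $\omega_k$ give $B_\nu=N^{2/\alpha}$. ∎

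### 3.3 When Only the Risk Is Given

The parameter $H$ need not be prior knowledge about $\nu$. Given a budget $t$ and a target risk $\delta$, one can choose $H$ of order $t/(4\Gamma\log(1/\delta))$. At the cost of a further factor $4$, the risk alone suffices.

**Corollary 10.** *Let $\mathcal P$ be totally bounded in total variation, and let $\Gamma,\epsilon$ be as in Theorem 5. For every question and every $\delta\in(0,1)$, there is a horizon-free strategy with the following property. For each $\nu$ with $T^*(\nu)<\infty$, with probability at least $1-\delta$, all recommendations after the deterministic time*

$$
\frac{16\,\Gamma}{1-\epsilon}\max\{T^*(\nu),1\}\log\frac1\delta+c_\nu
$$

*are correct. The constant $c_\nu$ does not depend on $\delta$.*

*Proof.* In epoch $j=0,1,\dots$, run the strategy of Theorem 5 afresh on $\mathcal M_{2^j}$. Let $B_j\ge 1$ be its constant, and give the epoch $\lceil4\Gamma2^j\log(2^{j+1}B_j/\delta)/(1-\epsilon)\rceil$ rounds. Always recommend the output of the last completed epoch.

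Let $j_0$ be the least $j$ with $2^j\ge T^*(\nu)$. Epoch $j\ge j_0$ fails with probability at most $\delta2^{-j-1}$. Moreover $\sum_{j\le j_0}2^j\le4\max\{T^*(\nu),1\}$. ∎

Unlike a $\delta$-PAC strategy, this one does not certify that it has found the answer. Remark 4(i) shows that such a certificate can take longer by a factor of order $K$.

## 4. Convex Classes and Classical Families

### 4.1 Convex Classes

Let $\mathrm{JS}_\sigma(p,p')=\sigma\mathrm{KL}(p,m)+(1-\sigma)\mathrm{KL}(p',m)$, where $m=\sigma p+(1-\sigma)p'$. When $\mathcal P$ is convex, $J_\sigma=\mathrm{JS}_\sigma$. The next lemma is proved in Appendix B. For $\sigma=1/2$, its first inequality is the known comparison of the Jensen–Shannon and Hellinger divergences (see Taneja, 2005).

**Lemma 11.** *For all distributions $p,p'$, all $\sigma\in(0,1)$ and all $\alpha\in(0,1/2]$,*

$$
\mathrm{JS}_\sigma\le1-e^{-C_\sigma}\qquad\text{and}\qquad(1-\alpha)\,\mathrm{JS}_\sigma^{\,1+2\alpha}\le C_\sigma^{(\alpha)} .
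$$

The first inequality shows that the relation $\mathrm K_*<\mathrm K^*$ for Bernoulli arms is a consequence of convexity alone. The second gives a value of $\alpha$ that does not depend on $K$.

**Theorem 12.** *If $\mathcal P$ is convex, then $\Gamma(\mathcal P)\le1$. Moreover, let $H\ge1$, $\epsilon\in(0,1)$ and*

$$
\alpha=\frac{\epsilon}{2+4\log(2H)},\qquad\beta=\frac{1-\epsilon/2}{4H},\qquad\zeta=\frac\epsilon{16H}.
$$

*If $S\subset\mathcal M_H$ has an $r$-net of $N$ points, Algorithm 1 with uniform initial weights satisfies*

$$
p_t(\nu)\le N^{2/\alpha}\exp\Big(-\frac{(1-\epsilon)t}{4H}\Big)\qquad\text{for all }\nu\in S\text{ and all }t .
$$

*Proof.* The first claim follows from $1-e^{-C}\le C$.

For the second, let $c=(1-2\eta)/H$. We use Lemma 11, then Jensen's inequality with weights $(w_a+w_a')/2$, then (5):

$$
\sum_a(w_a+w_a')\,C^{(\alpha)}_{\sigma_a}(\nu_a,\nu'_a)\ \ge\ (1-\alpha)\,c\,(c/2)^{2\alpha}.
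$$

Apply Lemma 7 and let $\eta\to0$. Since $(1-\alpha)(2H)^{-2\alpha}\ge1-\alpha-2\alpha\log(2H)=1-\epsilon/2$, the set $S$ is $(\alpha,\beta)$-informative. Lemma 9 concludes. ∎

Suppose for instance that the observations take $n$ values. A volume argument gives $N\le(1+1/r)^{nK}$ for $S=\mathcal M_H$. Whatever the question, a budget

$$
t=\frac{4H}{1-\epsilon}\Big(\log\frac1\delta+O\Big(\frac{nK}{\epsilon^2}\log^3\frac{2H}\epsilon\Big)\Big)
$$

then ensures risk $\delta$ on all of $\mathcal M_H$. The implied constant is absolute, and no gap appears in the bound.

### 4.2 Parametric Families

**Proposition 13.** *$\Gamma(\mathcal P)\le1$ for the Gaussian distributions with a given variance, the Gaussian distributions with arbitrary mean and variance, the exponential distributions and the Poisson distributions.*

*Proof.* Let $p=\mathcal N(\mu,v)$ and $p'=\mathcal N(\mu',v')$. Put

$$
\bar v=\sigma v+(1-\sigma)v',\qquad x=\frac{\sigma(1-\sigma)(\mu-\mu')^2}{\bar v},\qquad \ell=\log\frac{\bar v}{v^\sigma v'^{\,1-\sigma}}.
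$$

A Gaussian integral gives $C_\sigma=(\ell+x)/2$. Take $\lambda$ with mean $\sigma\mu+(1-\sigma)\mu'$. With variance $\bar v(1+x)$, it gives $J_\sigma\le(\ell+\log(1+x))/2$. When the variance is fixed, it gives $J_\sigma\le x/2$.

For exponential or Poisson laws with means $x$ and $y$, take $\lambda$ with mean $m=\sigma x+(1-\sigma)y$. In the exponential case, $J_\sigma\le\log\big(m/(x^\sigma y^{1-\sigma})\big)=C_\sigma$. In the Poisson case, with the notation of Appendix B, $J_\sigma\le j(x,y)$ and $C_\sigma=g_0(x,y)$. It is shown there that $j\le g_0$. ∎

Some condition on the class is needed. If $\mathcal P=\{(\frac12,\frac12,0),(\frac12,0,\frac12)\}$, then $J_\sigma=\infty$ and $C_\sigma=\log2$. By Theorem 3, the price is infinite.

### 4.3 Bounded Bandit Models

The class of all distributions on $[0,1]$ is not separable in total variation. A mild condition on the question replaces separability.

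Call a model *stable* if $i^*$ is constant on a weak neighbourhood of it. Call the question *regular* if it has finitely many answers and if, for every model $\lambda$ and every $\gamma\in(0,1)$, some stable $\tilde\lambda$ satisfies $\tilde\lambda_a\ge(1-\gamma)\lambda_a$ for all $a$. Finding the $m$ best arms is regular, because mixing in suitable point masses makes all the means distinct.

**Theorem 14.** *Let $\mathcal P$ be the class of all distributions on $[0,1]$, and let the question be regular. Then the conclusion of Theorem 5 holds with $\Gamma=1$, $S=\mathcal M_H$ and a constant independent of $\nu$.*

The proof is in Appendix C.

## 5. Improved Lower Bounds for Convex and Gaussian Classes

The following result completes the proof of Theorem 1.

**Theorem 15.** *If $\mathcal P$ is convex with at least two elements, or is the unit-variance Gaussian class, then $R_\infty(\mathcal P)\ge4$ and $R(\mathcal P)\ge2$.*

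We build a binary question in which one group of arms refutes the first answer at rate about $x/H$, and another group refutes the second answer at rate about $(1-x)/H$. At $x=1/2$ this costs a factor $2$. If $x$ appears to drift slowly from $0$ to $1$, a horizon-free strategy must at some point be caught between the two groups. This costs another factor $2$.

We work in local coordinates, constructed in Appendix D.

**Lemma 16.** *Let $\mathcal P$ be as in Theorem 15, and let $\Theta,\epsilon>0$. There are $\rho>0$, distributions $(p_\theta)_{\theta\in[0,\Theta]}$ in $\mathcal P$, and a real function $\vartheta$ on $\mathcal P$ with $\vartheta(p_\theta)=\theta$, such that:*

*(a) $\mathrm{KL}(p_\theta,\lambda)\ge(1-\epsilon)\rho^2d^2/2$ whenever $|\vartheta(\lambda)-\theta|\ge d$ and $d\in[0,\Theta]$;*

*(b) $\mathrm{KL}(p_\theta,p_{\theta'})\le(1+\epsilon)\rho^2(\theta-\theta')^2/2$;*

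*(c) the $p_\theta$ are mutually absolutely continuous, and their centred log-likelihood ratios are uniformly sub-Gaussian.*

*Proof of Theorem 15.* Fix $\epsilon\in(0,1/8]$, $b=\epsilon^{-1/2}$ and an even integer $L\ge7/\epsilon^2$. Take $n\ge1/\epsilon$ so large that

$$
\sqrt{n(x+4\epsilon)}\ge\sqrt{n(x+3\epsilon)}+b\qquad\text{for all }x\in[0,1].
$$

Apply Lemma 16 with $\Theta$ larger than all the coordinates and half-widths below.

**The question.** There are $2n+1$ arms, labelled $0$, $(+,i)$ and $(-,j)$, for $i,j\in\mathbb Z/n\mathbb Z$. Let $u_{ij}$ be the fractional part of $(i-j)/n$. For $x,y\in\{0,1/L,\dots,1\}$ we define models whose arms are among the $p_\theta$. Each model is the centre of an open box in the coordinates $\vartheta(\lambda_a)$. Coordinates that are not listed equal $0$ in the model and are unconstrained in the box.

| Model | Arm | Coordinate | Half-width |
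|---|---|---|---|
| $\nu^{+,i,x}$ | $0$ | $2bx/\epsilon$ | $b$ |
| | $(+,i)$ | $\sqrt{n(x+4\epsilon)}$ | $b$ |
| | each $(-,j)$ with $u_{ij}>x$ | $0$ | $\sqrt{n(1-x+2\epsilon)}$ |
| $\nu^{-,j,y}$ | $0$ | $2by/\epsilon$ | $b$ |
| | $(-,j)$ | $\sqrt{n(1-y+4\epsilon)}$ | $b$ |
| | each $(+,i)$ with $u_{ij}\le y+\epsilon$ | $0$ | $\sqrt{n(y+2\epsilon)}$ |

The boxes of $\nu^{+,i,x}$ and $\nu^{-,j,y}$ are disjoint. Suppose they had a common point. Arm $0$ would force $|x-y|<\epsilon$, and there are two cases.

- If $u_{ij}\le y+\epsilon$, coordinate $(+,i)$ would exceed $\sqrt{n(x+3\epsilon)}$ and be less than $\sqrt{n(y+2\epsilon)}$. This is impossible.
- Otherwise $u_{ij}>x$. Coordinate $(-,j)$ would exceed $\sqrt{n(1-y+3\epsilon)}$ and be less than $\sqrt{n(1-x+2\epsilon)}$. This is also impossible.

Give the answer $+$ to the union of the boxes of the models $\nu^{+,i,x}$, and the answer $-$ to everything else. The answer is then constant on each box.

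At most $n(1-x)$ indices $j$ have $u_{ij}>x$, and at most $n(y+2\epsilon)$ indices $i$ have $u_{ij}\le y+\epsilon$. So the half-widths $d_a$ of any box satisfy $\sum_ad_a^{-2}\le1+2\epsilon$. By (a), with weights proportional to $d_a^{-2}$, the finite set $S$ of centres lies in $\mathcal M_H$ for

$$
H=\frac{2(1+2\epsilon)}{(1-\epsilon)\rho^2}.
$$

**A drifting environment.** Fix a horizon-free strategy and an integer $t_0\ge2/\epsilon$. Set $x_s=0$ for $s\le t_0$, and $x_s=\ell/L$ for $2^{\ell-1}t_0<s\le2^\ell t_0$, $1\le\ell\le L$. Under the law $\mathbb Q$, a draw of arm $0$ at round $s$ has law $p_{2bx_s/\epsilon}$, and every other draw has law $p_0$.

For $\nu\in S$, let $\Lambda_t(\nu)$ be the sum, over rounds $s\le t$, of the divergence $\mathrm{KL}(\cdot,\nu_{A_s})$ of the law used by $\mathbb Q$ at that round. For $t\le2^Lt_0$,

$$
\frac{4b^2}{\epsilon^2}\sum_{s\le t}(x_s-x_t)^2\le\frac4{\epsilon^3}\sum_{d\ge1}\frac{d^2}{L^2}\cdot\frac{2t}{2^{d}}=\frac{48\,t}{\epsilon^3L^2}\le\epsilon t .
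$$

Let $N^\pm(t)$ be the total number of draws in each group of arms, and set

$$
U_t=(x_t+4\epsilon)N^+(t),\qquad V_t=(1-x_t+4\epsilon)N^-(t).
$$

Let $(+,i)$ and $(-,j)$ be the least drawn arms of their groups at time $t$. By (b), both $\nu=\nu^{+,i,x_t}$ and $\nu=\nu^{-,j,x_t}$ satisfy

$$
\Lambda_t(\nu)\le(1+\epsilon)\frac{\rho^2}2\big(\max\{U_t,V_t\}+\epsilon t\big).\tag{7}
$$

The recommendation $\hat\imath_t$ is wrong for at least one of these two models.

**A time at which $U$ and $V$ are both small.** Let $c=(1+8\epsilon)/4$. Since $N^+(t)+N^-(t)\le t$,

$$
\min\{U_t,V_t\}\le\frac{(x_t+4\epsilon)(1-x_t+4\epsilon)}{1+8\epsilon}\,t\le ct .
$$

Moreover, $U_t\le ct$ at $t=t_0$, and $V_t\le ct$ at $t=2^Lt_0$. Let $\tau$ be the first $t\ge t_0$ with $V_t\le ct$. If $\tau>t_0$, then $U_{\tau-1}\le c(\tau-1)$, so $U_\tau\le c\tau+\tau/L+2$. In all cases $\max\{U_\tau,V_\tau\}\le(c+2\epsilon)\tau$.

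**Change of distribution.** Let $\kappa=(1+\epsilon)(c+3\epsilon)\rho^2/2$. We have shown that on every path, one of the events

$$
E_{t,\nu}=\{\hat\imath_t\ne i^*(\nu),\ \Lambda_t(\nu)\le\kappa t\},\qquad t_0\le t\le2^Lt_0,\quad\nu\in S,
$$

occurs. So some deterministic pair $(t,\nu)$ has $\mathbb Q(E_{t,\nu})\ge1/(2^L|S|t)$.

Under $\mathbb Q$, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_\nu$ over $t$ rounds is $\Lambda_t(\nu)$ plus a martingale. By (c), this martingale exceeds $t^{2/3}$ with probability at most $e^{-c't^{1/3}}$, where $c'>0$ does not depend on $t_0$. Thus

$$
p_t(\nu)\ \ge\ e^{-\kappa t-t^{2/3}}\Big(\frac1{2^L|S|t}-e^{-c't^{1/3}}\Big).
$$

Since $t_0$ is arbitrarily large and $S$ is finite, some $\nu\in S$ has $e(\nu)\le\kappa$. Finally, $\kappa H\to1/4$ as $\epsilon\to0$. This proves $R_\infty(\mathcal P)\ge4$.

If the strategy may depend on the budget $t$, take $x_s=1/2$ for all $s$. Then (7) holds at time $t$, with $\max\{U_t,V_t\}\le(1/2+4\epsilon)t$. The same change of distribution gives $R(\mathcal P)\ge2$. ∎

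## 6. Conclusion

Once a level of difficulty is prescribed, the worst-case advantage of sequential stopping over a fixed budget is determined, up to absolute constants, by a two-point inequality on the class of arm distributions. It does not grow with the number of arms or with the intricacy of the question. For convex and Gaussian classes, a bound on the characteristic time yields a fixed-budget exponent at the cost of a factor $4$, and this factor is exact for horizon-free strategies.

Two questions remain open. When the budget is known in advance, we locate the price of these classes only in $[2,4]$. Also, Algorithm 1 maintains a net whose size is in general exponential in $K$, and it would be useful to know which questions admit an efficient implementation.

## Appendix A. Proof of Lemma 8

As $\alpha\downarrow0$, the continuous function $((1-\sigma)x^\alpha+\sigma y^\alpha)^{1/\alpha}$ decreases to the continuous function $x^{1-\sigma}y^\sigma$. By Dini's theorem, the convergence is uniform on the compact set where $x,y\ge0$, $x+y=1$ and $\sigma\in[\sigma_0,1-\sigma_0]$. Let $\Delta(\alpha)\to0$ be the largest difference on this set.

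Let $G=\int((1-\sigma)p^\alpha+\sigma p'^{\,\alpha})^{1/\alpha}$. By homogeneity, $G\le e^{-C_\sigma}+2\Delta(\alpha)$. Hence $G\le e^{-z}$ with

$$
z=\min\{C_\sigma,M\}-2e^M\Delta(\alpha).
$$

If $z\ge0$, then (3) gives $C^{(\alpha)}_\sigma\ge(1-e^{-\alpha z})/\alpha\ge z-\alpha M^2/2$. If $z<0$, the final bound is trivial. It remains to choose $\alpha$ with $2e^M\Delta(\alpha)+\alpha M^2/2\le\gamma$. ∎

## Appendix B. Proof of Lemma 11

For $x,y\ge0$ and $m=\sigma x+(1-\sigma)y$, define

$$
\begin{aligned}
j(x,y)&=\sigma x\log\frac xm+(1-\sigma)y\log\frac ym,\\
g_\alpha(x,y)&=(1-\sigma)x+\sigma y-\big((1-\sigma)x^\alpha+\sigma y^\alpha\big)^{1/\alpha},\\
g_0(x,y)&=(1-\sigma)x+\sigma y-x^{1-\sigma}y^\sigma .
\end{aligned}
$$

We claim that

$$
g_\alpha\ \ge\ (1-\alpha)\big(4\sigma(1-\sigma)\big)^\alpha\,j .\tag{8}
$$

By homogeneity and continuity we may take $y=1$ and $x>0$. Both $j$ and $g_\alpha$ vanish at $x=1$, together with their first derivatives. With $A=(1-\sigma)x^\alpha+\sigma$, their second derivatives are

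$$
j''=\frac{\sigma(1-\sigma)}{xm},\qquad g_\alpha''=(1-\alpha)\,\sigma(1-\sigma)\,x^{\alpha-2}A^{1/\alpha-2}.
$$

The arithmetic–geometric mean inequality gives $A\ge x^{\alpha(1-\sigma)}$, $m\ge x^\sigma$ and $m^2\ge4\sigma(1-\sigma)x$. Since $\alpha\le1/2$,

$$
\frac{g_\alpha''}{j''}\ge(1-\alpha)\,m\,x^{-\alpha-\sigma(1-2\alpha)}=(1-\alpha)\Big(\frac m{x^\sigma}\Big)^{1-2\alpha}\Big(\frac{m^2}x\Big)^\alpha\ge(1-\alpha)\big(4\sigma(1-\sigma)\big)^\alpha .
$$

This proves (8). Letting $\alpha\to0$ gives $j\le g_0$. Integrating this with $x=p$ and $y=p'$ gives $\mathrm{JS}_\sigma\le1-e^{-C_\sigma}$.

Integrating (8) itself and using (3) gives

$$
C_\sigma^{(\alpha)}\ge(1-\alpha)\big(4\sigma(1-\sigma)\big)^\alpha\,\mathrm{JS}_\sigma .
$$

Finally, use $m\ge\sigma x$, $m\ge(1-\sigma)y$, and $\log u\le\sqrt u-1/\sqrt u$ for $u\ge1$. These give

$$
\mathrm{JS}_\sigma\le\sigma\log\frac1\sigma+(1-\sigma)\log\frac1{1-\sigma}\le2\sqrt{\sigma(1-\sigma)} .
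$$

So $4\sigma(1-\sigma)\ge\mathrm{JS}_\sigma^2$, and the second inequality follows. ∎

## Appendix C. Proof of Theorem 14

Fix $\eta\in(0,1/3)$ and take the weights of Lemma 6. Let $c=(1-2\eta)/H$ and $c'=(1-3\eta)/H$. Let $[\nu]_n$ be the model obtained by rounding each observation down to a multiple of $1/n$. We claim that, for $n$ large, all pairs in $\mathcal M_H$ with different answers satisfy

$$
\sum_a(w_a+w'_a)\,\mathrm{JS}_{\sigma_a}\big([\nu_a]_n,[\nu_a']_n\big)\ge c'.\tag{9}
$$

Suppose not, and take violating pairs $(\nu^n,\nu'^{\,n})$ along a subsequence. By compactness, we may assume that they converge weakly to $(\nu,\nu')$, that their weights converge to positive vectors $w,w'$, and that their answers are constants $i\ne i'$. The rounded models have the same weak limits. As KL is jointly weakly lower semicontinuous, the limiting mixtures $\lambda_a=\sigma_a\nu_a+(1-\sigma_a)\nu_a'$ satisfy

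$$
\mathrm{KL}_w(\nu,\lambda)+\mathrm{KL}_{w'}(\nu',\lambda)\le c'.
$$

Replacing $\lambda$ by a stable $\tilde\lambda\ge(1-\gamma)\lambda$ adds at most $2\log\frac1{1-\gamma}$ to this sum. Choose $\gamma$ so that the sum stays below $c$. The answer of $\tilde\lambda$ differs from $i$ or from $i'$, say from $i$.

For each arm $a$, take a Skorokhod coupling $X\sim\nu_a$, $X_n\sim\nu_a^n$, with $X_n\to X$ almost surely. Let $Q_n$ be the conditional law of $X_n$ given $X$. Modify it to be the identity on a $\nu_a$-null set that carries the part of $\tilde\lambda_a$ singular to $\nu_a$. Set $\lambda_a^n=\tilde\lambda_aQ_n$.

By dominated convergence, $\lambda^n_a\to\tilde\lambda_a$ weakly. So $i^*(\lambda^n)\ne i$ for large $n$. By data processing, $\mathrm{KL}(\nu^n_a,\lambda^n_a)\le\mathrm{KL}(\nu_a,\tilde\lambda_a)$. Hence $\mathrm{KL}_{w(\nu^n)}(\nu^n,\lambda^n)<c$ for large $n$, which contradicts (4). This proves (9).

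Fix such an $n$. By (9), two models of $\mathcal M_H$ with the same rounding have the same answer. The rounded models, with these answers, form a totally bounded subset of a convex class. They satisfy (5) with $H$ replaced by $H(1-2\eta)/(1-3\eta)$. The proof of Theorem 5 uses only (5) and the lower bound on the weights, so it applies to the rounded observations. Taking $\eta$ small enough finishes the proof. ∎

## Appendix D. Proof of Lemma 16

In the Gaussian case, take $\rho=1$ and $p_\theta=\mathcal N(\theta,1)$, and let $\vartheta$ be the mean.

In the convex case, take distinct $p,p'\in\mathcal P$ and $m=(p+p')/2$. Let $h$ be the positive multiple of $dp/dm-1$ with $\int h^2dm=1$. Then $h$ is bounded and $\int h\,dm=0$. For $\rho$ small, $p_\theta=(1+\rho\theta h)m$ is a mixture of $p$ and $p'$ for every $\theta\in[0,\Theta]$. Set $\vartheta(\lambda)=\rho^{-1}\int h\,d\lambda$.

As $\rho\to0$, the densities $1+\rho\theta h$ tend uniformly to $1$. This gives (c). It also gives (b), through the inequality $x\log(x/y)-x+y\le(x-y)^2/(2\min\{x,y\})$.

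For (a), let $g=\pm(h-\rho\theta)$, with the sign chosen so that $\int g\,d\lambda\ge\rho d$. Then $\int g\,dp_\theta=0$, and $\int g^2dp_\theta\to1$ uniformly in $\theta$. The Donsker–Varadhan inequality gives

$$
\mathrm{KL}(p_\theta,\lambda)\ge\int\log(1-\rho d\,g)\,dp_\theta-\log\int(1-\rho d\,g)\,d\lambda\ \ge\ -(1+o(1))\frac{\rho^2d^2}2+\rho^2d^2,
$$

uniformly in $\theta,d\in[0,\Theta]$. ∎
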